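# The Gaussian Cognitive Interference Channel with Many Cooperating Destinations: Capacity to Within a Constant Gap for Ordered Cooperation Links

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study a Gaussian cognitive interference channel in which one cognitive sender serves $K$ secondary destinations, all of which relay for the primary user. The primary destination may transmit back. The secondary destinations do not hear one another, and the senders do not listen. We assume that the links into the primary destination are ordered, meaning that their Gram matrices form a chain. This is automatic if $K=1$, if the primary destination has one receive antenna, or if it receives the relayed signals in one shared single-antenna band. For every such channel, with $M$ antennas in total, we determine the entire capacity region to within $O(K^3M\log M)$ bits per user, uniformly in the gains. The approximating region is an explicit polytope defined by log-determinants.

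We also show that no comparable formula exists without the ordering. For a family of channels with three secondary destinations and three separate links, the sum capacity has four degrees of freedom when a certain gain is a quadratic irrational, and strictly fewer when that gain is a rational number other than 0 and 1.

## I. INTRODUCTION

A licensed user has little reason to share its spectrum unless it receives something in return. In the *cognitive interference channel* (*CIFC*) of Devroye, Mitran and Tarokh [4], the secondary sender knows the primary message, so it can both assist the primary user and precode against it. Chu [3] and Chu and Su [1] added a second form of assistance, in which the secondary destination relays for the primary destination. They called this model the *CIFC with unidirectional destination cooperation* (*CIFC-UDC*). The question behind it is how much both parties can gain when precoding and relaying are used together.

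The known capacity results for the CIFC-UDC concern a single secondary destination. They require physical degradedness, or a semi-deterministic channel satisfying further inequalities [1], [2], [6], [7]. Constant-gap results are available for neighboring Gaussian models: the CIFC without cooperation [5], the two-user interference channel with cooperating destinations [8], [9], and relay networks with a single source [10], [11]. We know of none for a cognitive channel with arbitrarily many cooperating destinations.

That case is the natural one when the cognitive sender is a base station, and it raises a new difficulty. Suppose that one secondary destination hears the sum of the two senders' signals and another hears only the cognitive signal. Neither may be able to learn much about the primary message. The message lies in the difference of their observations, and forwarding the observations separately fills the cooperation channel with secondary traffic. The destinations must compute together, while leaving the cognitive sender free to serve each of them.

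Our main result, Theorem 3, gives the capacity region to within a gap that depends only on the numbers of users and antennas. It applies when the secondary destinations do not hear one another and their links to the primary destination are ordered. All other gains are arbitrary, and no exceptional set of gains is excluded. The ordering does not require any output to be a degraded version of another. Every Gaussian CIFC-UDC with independent noises is included as the case $K=1$.

Our second result, Theorem 4, explains why some hypothesis on the links is needed. With three unordered links, the degrees of freedom depend on whether a gain is rational. Consequently, no formula built from arithmetic operations, logarithms and finite-dimensional optimizations approximates the capacity of all such channels.

Section II defines the model. Section III gives the coding scheme. Section IV contains the outer bound and the two results above. Section V relates them to earlier work, and Section VI concludes. The remaining proofs are in the appendices.

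## II. NOTATIONS, DEFINITIONS AND CHANNEL MODEL

### A. Notations

Logarithms are binary. We write $[j]=\{0,\dots,j\}$, $x^+=\max(x,0)$, $Y_S=(Y_k)_{k\in S}$ and $R(S)=\sum_{k\in S}R_k$. Entrywise rounding to the nearest integer is denoted by $\lfloor\cdot\rceil$, the Euclidean or operator norm by $\|\cdot\|$, and the positive semidefinite order by $\succeq$. For a matrix $T$, let $c(T)=\frac12\log\det(I+TT^{\mathsf T})$.

The total number of transmit and receive antennas is $M$, and $\mu=M\log M$. A quantity is *small* if its magnitude is at most $M^{O(1)}$. Implied constants are absolute, except in Appendix (E).

### B. Definitions and Channel Model

The primary sender has input $X_p$ and knows $W_0$. The cognitive sender has input $X_c$ and knows $W_0,\dots,W_K$. Destination $k\in[K]$ wants $W_k$, observes $Y_k$ and transmits $U_k\in\mathbb R^{N_k}$. Destination 0 is the primary one. Every input has at least one coordinate, so $M\ge K+3$.

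*Definition 1:* The *Gaussian CIFC with $K$ cooperating secondary destinations* is
$$\begin{aligned}
Y_0&=A_0X_p+C_0X_c+\sum_{k=1}^KG_kU_k+Z_0,\\
Y_k&=A_kX_p+C_kX_c+E_kU_0+Z_k,\qquad 1\le k\le K.
\end{aligned}\tag{II.1}$$
The matrices are real, fixed and known everywhere. All noise entries are independent $\mathcal N(0,1)$. Cooperation is unidirectional when every $E_k$ is zero.

*Definition 2:* In a code, the messages are independent and uniform. Each sender's input is a function of the messages it knows, and $U_{k,t}$ is a function of $Y_k^{t-1}$. Every node has expected average power at most 1. The capacity region $\mathcal C$ is the closure of the set of rate tuples $(R_0,\dots,R_K)$ attainable with vanishing average error probability.

*Definition 3:* The cooperation links are *ordered* if the secondary destinations can be numbered so that
$$G_1G_1^{\mathsf T}\succeq G_2G_2^{\mathsf T}\succeq\dots\succeq G_KG_K^{\mathsf T}.\tag{II.2}$$
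We then use this numbering. The condition holds whenever $K=1$ or the matrix $(G_1,\dots,G_K)$ has rank at most one.

*Definition 4:* Let $X=(X_p,X_c,U_0,\dots,U_K)$ have independent $\mathcal N(0,1)$ entries. For $j\in[K]$ and $S\subseteq\{1,\dots,K\}$, put
$$\begin{aligned}
\beta_S&=I(X;Y_S\mid X_p),\\
\alpha_{j,S}&=I(X;Y_{[j]\cup S}\mid X_p,U_{[j]}),\\
\pi_j&=\min_{0\le i\le j}I(X_p,U_{i+1},\dots,U_j;Y_{[i]}\mid U_{[i]}).
\end{aligned}$$
The region $\mathcal R$ consists of the nonnegative tuples that satisfy, for all $j$ and $S$,
$$R(S)\le\beta_S,\tag{II.3.A}$$
$$R(S)+(R_0-\pi_j)^+\le\alpha_{j,S}.\tag{II.3.B}$$

Each mutual information here is a log-determinant or a difference of two. Informally, $\pi_j$ is the primary rate that destinations $0,\dots,j$ can collect at no cost to the cognitive sender.

## III. AN ACHIEVABLE RATE REGION FOR CHANNELS WITH ORDERED COOPERATION LINKS

The scheme has four ingredients.

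- **A Removable Genie:** We first let a genie announce a low-rate function of the messages to all nodes. Fixing its value afterwards costs only its rate, because the cognitive sender knows every message. This adapts arguments for edge removal [14] and for pruning codes of deterministic networks [10], [15].

- **Backward Marton Binning:** As in distributed decode-forward [11], the cognitive sender plans the relay inputs, starting from the last block. Marton binning [16] places in each block a description of the relay inputs of the next.

- **Distributed Linear Relaying:** We design the code for virtual relays, of which the $j$th knows the observations of destinations $0,\dots,j$. Its operations are linear up to corrections supplied by the genie. Each destination can therefore perform its own part, and the channel adds the parts, in the spirit of [17], [18].

- **Overheard Descriptions:** Part of the description intended for one virtual relay is also shown to a less informed one. The first relay offsets this part by what it has learned about the primary signal. The second compares the description with the resulting transmission and recovers the offset. The same bits thus steer a relay and carry primary information.

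*Theorem 1:* There is an absolute constant $\kappa$ such that, if the cooperation links are ordered and $(R_0,\dots,R_K)\in\mathcal R$, then
$$\big((R_k-\kappa K^3M\log M)^+\big)_{k\in[K]}\in\mathcal C.$$

*Proof:* The following lemma, proved in Appendix (A), permits the use of a genie.

*Lemma 1:* Consider a code of length $n'$ with message sets $\mathcal W_k$, in which all nodes are told in advance a function of the messages taking at most $J$ values. Suppose that the error probability is at most $\epsilon$ for every message tuple, and that each node meets its power constraint whatever it observes. Then there is an ordinary code with average error probability at most $\epsilon+1/n'$ and message sets of sizes at least $|\mathcal W_k|/(2^{K+2}n'J)$.

Let $\mathbf H$ be the matrix that takes $x=(x_p,x_c,u_0,\dots,u_K)$ to the noiseless outputs $(y_0,\dots,y_K)$. Fix an integer $\ell\ge2$ with $\ell^2\ge1+\|\mathbf H\|^2$, and set
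$$\eta=M^{-2},\qquad \mathbb L=(\eta/\ell)\mathbb Z,\qquad \xi_j=N_j\log\ell.$$
A *lattice vector* has entries in $\mathbb L$. A *grid vector* has entries in the $\ell$-point set $\mathbb L\cap[0,\eta)$.

With the Gaussian inputs of Definition 4, define
$$a_i=I(X_p;Y_{[i]}\mid U_{[i]}),\qquad e_{ij}=I(U_j;Y_{[i]}\mid X_p,U_{[j-1]})\quad(i<j).$$
The chain rule gives
$$\pi_j=\min_{i\le j}\Big(a_i+\sum_{m=i+1}^je_{im}\Big).\tag{III.1}$$
Put $\rho_j=\min(R_0,\pi_j)$ and $\rho=\rho_K$. A part of $W_0$ of rate about $\rho$ will select the primary codeword. The remaining rate $R_0-\rho$ will be delivered by binning.

*Lemma 2:* There are numbers $f_{ij}\ge0$, $0\le i\le j\le K$, such that
$$\sum_{m\le i}f_{mj}\le e_{ij}\quad(i<j),\qquad \sum_{m\le j}f_{mj}=\xi_j,\tag{III.2.A}$$
$$\sum_{m\le i}\ \sum_{j>i}f_{mj}=\rho-\rho_i\qquad(i\in[K]).\tag{III.2.B}$$

The proof is in Appendix (B). The number $f_{ij}$ is the rate of the part of the description of $u_j$ that is delivered to virtual relay $i$.

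**Codebook Construction:**

We use $B>K+1$ blocks of $n$ symbols. Channel matrices act symbol by symbol. In this construction $x$ is a *planned* block of inputs on the grid, and $y=\mathbf Hx$. Define the integer vectors
$$\hat y_k=\lfloor A_kx_p\rceil+\lfloor y_k-A_kx_p\rceil,\qquad v_i=\big(\hat y_{[i]},\,(\ell/\eta)u_{[i]}\big).$$
The vector $v_i$ is the view of virtual relay $i$.

For $i\le j$, let $x^{>j}=(x_c,u_{j+1},\dots,u_K)$ and write
$$y_{[i]}=\mathbf H_i^px_p+\sum_{m\le j}\mathbf H_i^mu_m+\mathbf H_i^{>j}x^{>j},\qquad 
\Lambda_{ij}=\big(I+\mathbf H_i^{>j}(\mathbf H_i^{>j})^{\mathsf T}\big)^{-1/2}.$$
The matrix $\Lambda_{ij}$ whitens the noise together with the contribution of $x^{>j}$. Hence
$$c(\Lambda_{ii}\mathbf H_i^p)=a_i,\qquad c(\Lambda_{ij}\mathbf H_i^j)=e_{ij}\quad(i<j).\tag{III.3}$$
Set $\nu_{ij}=\lfloor\Lambda_{ij}\mathbf H_i^px_p\rceil$ for $i\le j$, and $\sigma_{jj}=(\ell/\eta)u_j$. For $i<j$, set
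$$\sigma_{ij}=\lfloor\Lambda_{ij}\mathbf H_i^ju_j\rceil,\qquad 
\tau_{ij}=\Big\lfloor\Lambda_{ij}\sum_{m<j}\mathbf H_i^mu_m\Big\rceil.$$
Both $\Lambda_{ij}$ and $\Lambda_{ij}\mathbf H_i^{>j}$ have norm at most 1. Therefore the vectors
$$\nu_{ij}+\sigma_{ij}+\tau_{ij}-\Lambda_{ij}\hat y_{[i]}\quad(i<j),\qquad 
\nu_{ii}-\Lambda_{ii}\Big(\hat y_{[i]}-\sum_{m\le i}\mathbf H_i^mu_m\Big)\tag{III.4}$$
have small entries.

For inputs with entries in $[-1,1]$, the entries of all the integer vectors above have a bound $Q\ge1$ that does not depend on $n$. Fix a prime $q>2Q+1$. A *hash of rate $f$* is a matrix over $\mathbb F_q$ with $\lceil nf/\log q\rceil$ rows, applied after reduction modulo $q$. The next three lemmas select the hashes. They hold for large $n$ and are proved in Appendix (C).

- **[Description Maps]**

For hashes $g_{ij}$ of rates $f_{ij}$, let
$$\phi_j(u_j)=(g_{ij}\sigma_{ij})_{i\le j}.$$
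This map is defined on all lattice vectors $u_j$. Denote its target vector space by $\Gamma_j$.

*Lemma 3:* The $g_{ij}$ can be chosen so that:

(a) on lattice vectors with entries in $[-\frac12,\frac12]$, every fiber of $\phi_j$ has at most $2^{O(nK\mu)}$ elements;

(b) there is a set $\mathcal Z_j$ of $2^{O(nK\mu)}$ offsets such that every element of $\Gamma_j$ equals $\phi_j(u)-\zeta$ for some grid vector $u$ and some $\zeta\in\mathcal Z_j$.

- **[Delivery Map]**

A *delivery word* consists of vectors $t_{ij}$ of rates $f_{ij}$ ($i\le j$), a vector $w_0$ of rate $R_0-\rho$, and vectors $w_k$ of rates $R_k$ ($k\ge1$). All are over $\mathbb F_q$, with lengths rounded as above. Let $d_i=(t_{ij})_{j\ge i}$, and append $w_0$ to $d_0$. The words $(d_0,\dots,d_K,w_1,\dots,w_K)$ form a vector space $\Gamma$. With hashes of matching sizes, define
$$\Psi(x)=(D_0v_0,\dots,D_Kv_K,\ D'_1\hat y_1,\dots,D'_K\hat y_K)\in\Gamma.$$

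*Lemma 4:* These hashes and a set $\mathcal Z$ of $2^{O(n\mu)}$ offsets can be chosen so that, for every grid vector $x_p$, every word in $\Gamma$ equals $\Psi(x)-\zeta$ for some grid vector $x$ extending $x_p$ and some $\zeta\in\mathcal Z$.

- **[Primary Sender]**

Given $x_p(1),\dots,x_p(B)$, define *records* $\omega_j(b)$ recursively. For $b\ge2$ and $i<j$, let
$$s_{ij}(b)=g_{ij}\nu_{ij}(b)+h_{ij,b}\,\omega_j(b-1),\tag{III.5}$$
where $h_{ij,b}$ is a hash of rate $f_{ij}$. The record $\omega_j(b)$ lists all $\nu_{ii}(b')$ and $s_{im}(b')$ with $i\le j$, $m>i$ and $b'\le b$. Records depend only on the primary sender's input.

*Lemma 5:* For any fixed $g_{ij}$, the $h_{ij,b}$ can be chosen so that $\omega_0(B)$ takes at least $2^{n(B-K-1)(\rho-O(\mu))}$ values as the primary input ranges over the grid.

The primary codebook contains one input sequence for each of these values.

**Encoding and Transmission:**

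The message $W_0$ consists of a primary codeword and $w_0(1),\dots,w_0(B)$. For $k\ge1$, the message $W_k$ is $(w_k(1),\dots,w_k(B))$.

The cognitive sender computes the records and sets $t_{ij}(B)=0$. For $b=B,\dots,1$, it uses Lemma 4 to choose $x(b)$, extending $x_p(b)$, and $\zeta(b)$ so that $\Psi(x(b))-\zeta(b)$ is the delivery word of block $b$. If $b\ge2$, it then completes the preceding word by setting
$$\begin{aligned}
t_{ij}(b-1)&=g_{ij}\big(\sigma_{ij}(b)+\tau_{ij}(b)\big)-h_{ij,b}\,\omega_j(b-1),\qquad i<j,\\
t_{jj}(b-1)&=g_{jj}\sigma_{jj}(b).
\end{aligned}\tag{III.6}$$
The senders transmit $x_p(b)$ and $x_c(b)$. The genie announces all $\zeta(b)$ and the initial inputs $u_{[K]}(1)$.

It remains to realize the planned relay inputs. Call a vector *$j$-shared* if it is a sum of $j+1$ shares, where share $k$ is a function of the messages and is known to destination $k\in[j]$. Shares of integer, lattice and $\mathbb F_q$ vectors are required to be of the same kind. An $i$-shared vector is $j$-shared for $j\ge i$. Concatenation, addition and hashing preserve sharing. We need two further rules, in which all choices are made deterministically.

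*Rule 1: An integer vector that differs by small entries from a real linear function of $j$-shared real vectors becomes $j$-shared after $O(n\mu)$ genie bits.* We use this only in dimension at most $nM$. Each destination applies the linear function to its shares and rounds. The sum of the results differs from the desired vector by small integers. The genie announces these, and destination 0 adds them to its share.

*Rule 2: If $u_j$ is on the grid and $\phi_j(u_j)$ is $j$-shared, then $u_j$ becomes $j$-shared after $O(nK^2\mu)$ genie bits, with the shares of destinations $1,\dots,j$ on the grid.* By Lemma 3(b), destination $k$ writes its share of $\phi_j(u_j)$ as $\phi_j(u_j^{(k)})-\zeta_k$, with $u_j^{(k)}$ on the grid. Let
$$r=u_j-\sum_{k=0}^ju_j^{(k)},\qquad 
\chi_i=\sigma_{ij}(r)-\sigma_{ij}(u_j)+\sum_{k=0}^j\sigma_{ij}(u_j^{(k)}).$$
The entries of $r$ have magnitude at most $(K+1)\eta\le\frac12$. Those of $\chi_i$ are sums of rounding errors, so they are small. The genie announces all $\zeta_k$ and $\chi_i$, which determine
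$$\phi_j(r)=(g_{ij}\chi_i)_{i\le j}-\sum_k\zeta_k.$$
It also announces the index of $r$ in its fiber, using Lemma 3(a). Destination 0 then knows $r$ and adds it to $u_j^{(0)}$. This proves the rule.

We now show by induction on $b$ that, before block $b$, each $u_j(b)$ is $j$-shared, with the shares of the secondary destinations on the grid. For $b=1$, destination 0 holds the entire vector.

By (II.2), for $1\le k\le j$ we have $G_j=G_kQ_{kj}$ with $\|Q_{kj}\|\le1$: take $Q_{kj}=G_k^{\dagger}G_j$, where $\dagger$ denotes the pseudoinverse. Destination $k\ge1$ transmits
$$\sum_{j\ge k}Q_{kj}u_j^{(k)}(b),$$
whose norm per symbol is at most $K\sqrt M\eta\le1$. Destination 0 transmits $u_0(b)$ and adds $\sum_{j\ge1}G_ju_j^{(0)}(b)$ to its own received signal. Every destination $k$ then holds its planned output $y_k(b)$ plus noise.

Assume that the noise at each destination has squared norm at most $2nM$ in each block. The observation of destination $k$ is then within $3\sqrt{nM}$ of $\hat y_k(b)$. A ball of radius $6\sqrt{nM}$ in dimension at most $nM$ contains $2^{O(nM)}$ integer points. A greedy coloring with $2^{O(nM)}$ colors therefore gives different colors to integer points within that distance of each other. The genie announces the color of $\hat y_k(b)$, and destination $k$ recovers $\hat y_k(b)$ exactly.

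It follows that $v_i(b)$ is $i$-shared. So are all $t_{ij}(b)$, since they are read from $D_iv_i(b)$ and $\zeta(b)$. By (III.4) and Rule 1, the vectors $\nu_{ii}(b)$ and $(\nu_{ij}+\sigma_{ij}+\tau_{ij})(b)$ become $i$-shared. For $b\ge2$, (III.5) and (III.6) give
$$s_{ij}(b)=g_{ij}(\nu_{ij}+\sigma_{ij}+\tau_{ij})(b)-t_{ij}(b-1).\tag{III.7}$$
Thus $s_{ij}(b)$ is $i$-shared, and each record $\omega_j(b)$ is $j$-shared.

If $b<B$, take $j=0,\dots,K$ in turn. The vectors $u_m(b+1)$ with $m<j$ have already been shared, so Rule 1 makes each $\tau_{ij}(b+1)$ $j$-shared. By (III.6), the components of $\phi_j(u_j(b+1))$ are $t_{jj}(b)$ and
$$t_{ij}(b)+h_{ij,b+1}\,\omega_j(b)-g_{ij}\tau_{ij}(b+1),\qquad i<j.$$
All are $j$-shared. Rule 2 applies to $u_j(b+1)$ and completes the induction.

**Decoding:**

Destination $k\ge1$ reads $w_k(b)$ from $D'_k\hat y_k(b)$ and $\zeta(b)$. Destination 0 reads $w_0(b)$ from $D_0v_0(b)$ and $\zeta(b)$. It also knows the 0-shared record $\omega_0(B)$, which identifies the primary codeword.

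**Probability of Error Analysis:**

An error requires the noise assumption to fail. For fixed $B$, this has vanishing probability, uniformly in the messages. The secondary destinations meet their power constraints even after a failure, since they always select grid vectors. Destination 0 sends zero if its computed input is off the grid.

Every announcement is computed from the error-free execution, so it is a function of the messages and can be made in advance. Each block needs one delivery offset, $K+1$ colors, $O(K^2)$ uses of Rule 1 and at most $K+1$ uses of Rule 2. The genie's rate is therefore at most
$$O(K^3\mu)+\frac{M\log\ell}{B}.$$
Apply Lemma 1 with $n'=nB$, let $n\to\infty$, and then let $B\to\infty$. ∎

*Remark 1:* The ordering is used only to define $Q_{kj}$. It lets every destination that holds a share of $u_j$ imitate the link $G_j$. We have not tried to optimize $\kappa$ or the dependence on $K$ and $M$.

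## IV. AN OUTER BOUND AND APPROXIMATE CAPACITY RESULTS

The outer bound uses two nested cuts. The destinations behind the first decode the primary message. Those behind the second are given that message and decode secondary ones.

*Theorem 2:* For any channel (II.1), every tuple in $\mathcal C$ satisfies (II.3) with each right-hand side increased by $\frac12M\log M$.

*Proof:* See Appendix (D). ∎

*Theorem 3:* For every channel (II.1) with ordered cooperation links,
$$\begin{aligned}
(R_k)_k\in\mathcal C&\ \Longrightarrow\ \big((R_k-\tfrac12M\log M)^+\big)_k\in\mathcal R,\\
(R_k)_k\in\mathcal R&\ \Longrightarrow\ \big((R_k-\kappa K^3M\log M)^+\big)_k\in\mathcal C.
\end{aligned}$$

*Proof:* The second implication is Theorem 1. For the first, note that (II.3) is a list of nonnegative upper bounds on sums of rates. After the stated reduction, each sum is either zero or has decreased by at least $\frac12M\log M$. Theorem 2 gives the claim. ∎

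To see what happens without the ordering, take $K=3$, scalar inputs and three separate cooperation links:
$$Y_0=P\,(U_1,U_2,U_3)^{\mathsf T}+Z_0,\qquad Y_k=P^2(X_c+r_kX_p)+Z_k,\tag{IV.1}$$
where $(r_1,r_2,r_3)=(0,1,\theta)$. Let $C_\Sigma(\theta,P)$ be the sum capacity, and let
$$d(\theta)=\limsup_{P\to\infty}\frac{C_\Sigma(\theta,P)}{\log P}.$$

*Theorem 4:* If $\theta$ is a real quadratic irrational, then $d(\theta)=4$. If $\theta\in\mathbb Q\setminus\{0,1\}$, then $d(\theta)<4$.

*Proof:* See Appendix (E). ∎

*Corollary 1:* No function $F(\theta,P)$ definable in the real field with exponentiation satisfies $C_\Sigma(\theta,P)=F(\theta,P)+o(\log P)$ for every $\theta$. This excludes every finite formula built from arithmetic operations, logarithms, and optimizations over finitely many real parameters under constraints of the same kind.

*Proof:* By Wilkie's theorem [24], every subset of $\mathbb R$ definable in that structure is a finite union of points and intervals. If $F$ existed, $\{\theta:d(\theta)=4\}$ would be definable. By Theorem 4, this set and its complement are both dense. ∎

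## V. COMPARISON WITH EXISTING RESULTS

### A. The CIFC-UDC of Chu and Su

*Corollary 2:* For $K=1$, $E_1=0$ and otherwise arbitrary matrices, $\mathcal C$ is within $O(M\log M)$ bits per user of the region
$$\begin{aligned}
R_0&\le I(X_p,X_c,U_1;Y_0),\\
R_1&\le I(X_c;Y_1\mid X_p),\\
R_0+R_1&\le I(X_p,X_c;Y_0,Y_1\mid U_1),\\
R_0+R_1&\le I(X_p,X_c,U_1;Y_0)+I(X_c;Y_1\mid Y_0,X_p,U_1),
\end{aligned}\tag{V.1}$$
evaluated with independent standard Gaussian inputs.

*Proof:* Expand (II.3). The constraints with $j=0$ and $S=\{1\}$ are redundant because $\alpha_{0,\{1\}}\ge e_{01}+\alpha_{1,\{1\}}$. Also $\beta_{\{1\}}\le\alpha_{1,\{1\}}=\alpha_{1,\emptyset}$. What remains is (V.1). ∎

The first three expressions are those of the outer bound in [1, Theorem 2]. The fourth is a cooperative version of the sum-rate bound used for the CIFC in [5].

The corollary also quantifies the example in [1, Fig. 2], where an orthogonal link of capacity $C$ is meant to relieve both users of interference. Let $s_0,s_1$ be the direct signal-to-noise ratios and let $\gamma$ be the interference-to-noise ratio at the primary destination. The interference-free rates $\frac12\log(1+s_0)$ and $\frac12\log(1+s_1)$ satisfy (V.1) exactly when they obey its third inequality and
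$$C\ge\frac12\log\frac{(1+s_0)(1+s_1)(1+\gamma)}{(1+s_0+\gamma)(1+s_1+\gamma)}.$$

### B. Networks with a single source

If every $A_k$ is zero, then $\pi_j=0$ and (II.3) consists of cut-set bounds. Theorem 3 then agrees with [10], [11], which cover more general topologies with smaller gaps. Those results do not account for a second sender that knows only one message. The terms $\pi_j$ measure its contribution.

### C. Dependence on the arithmetic of the gains

Etkin and Ordentlich [12] found a loss of degrees of freedom at rational gains in interference channels with three or more independent senders. Wu, Shamai and Verdú [13] treated this with entropy inequalities. In (IV.1) the loss occurs with two senders, one of which knows every message, and it arises in the relaying. Sun [22] found a related dependence on a cross-ratio in distributed computation over finite fields. The modulo relaying in Appendix (E) follows an idea used in [20], [21], and the resampling in its converse is in the style of Katz and Tao [23].

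## VI. CONCLUSION

For the Gaussian channel (II.1) with ordered cooperation links, the polytope (II.3) gives the trade-off between the primary user and any number of secondary users, up to a gap independent of the gains. To this accuracy, a bound with two cuts suffices, and the secondary destinations can act as a chain of relays with pooled observations. With three unordered links, no formula of this kind holds for all gains. The best dependence of the gap on $K$, and the case of two unordered links, are not settled here.

## APPENDIX (A)
### PROOF OF LEMMA 1

Fix a genie value taken on a fraction at least $1/J$ of the message tuples, and build it into the code. For each $w_0$, let $\mathcal S(w_0)$ be the set of $(w_1,\dots,w_K)$ producing this value. Keep those $w_0$ for which $\mathcal S(w_0)$ has density at least $\delta=1/(2J)$. At least $|\mathcal W_0|/(2J)$ values are kept.

Let $L=2^Kn'/\delta$ and $m_k=\max(1,\lfloor|\mathcal W_k|/L\rfloor)$. Give each element of $\mathcal W_k$, $k\ge1$, an independent uniform label in $\{1,\dots,m_k\}$. The labels are the new messages, and $m_k\ge|\mathcal W_k|/(2L)$.

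For a kept $w_0$ and given labels, let $N$ count the elements of $\mathcal S(w_0)$ with these labels. Consider pairs of elements that agree exactly on a set $T$ of coordinates. Their covariance vanishes unless $m_k>1$ for some $k\in T$. In that case, their total contribution to $\operatorname{Var}N/(\mathbb EN)^2$ is at most
$$\frac1\delta\prod_{k\in T}\frac{m_k}{|\mathcal W_k|}\le\frac1{\delta L}.$$
By Chebyshev's inequality, $\Pr\{N=0\}\le2^K/(\delta L)=1/n'$. Fix a labeling that achieves this on average over the new messages.

The cognitive sender chooses an element of $\mathcal S(w_0)$ with the desired labels, and is silent if there is none. All nodes run the original code, and each secondary destination outputs the label of its decision. The primary sender needs only $w_0$. ∎

## APPENDIX (B)
### PROOF OF LEMMA 2

Both $a_i$ and $e_{ij}$ are nondecreasing in $i$. By (III.1), $\pi_j$ is nondecreasing. Using a minimizer for $\pi_i$ in the formula for $\pi_j$ gives $\pi_j\le\pi_i+\sum_{m=i+1}^je_{im}$. Hence
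$$0\le\rho_j-\rho_i\le\sum_{m=i+1}^je_{im}\qquad(i\le j).\tag{B1}$$

Build a flow network with a source, vertices $0,\dots,K$, and vertices $(j,i)$ for $i<j$. Vertex 0 is the sink. For each $j\ge1$, add:

- an edge from the source to $j$, of capacity $\rho_j-\rho_{j-1}$;
- a path $j\to(j,j-1)\to\dots\to(j,0)$, in which the edge entering $(j,i)$ has capacity $e_{ij}$;
- edges $(j,i)\to i$ of infinite capacity.

In a finite cut, let $\{i+1,\dots,j\}$ be a maximal interval of vertices on the source side. Vertex $i$ is on the sink side, and so is $(m,i)$ for each $m$ in the interval. The path from $m$ therefore contributes at least $e_{im}$. By (B1), the interval contributes at least the total capacity of its source edges. Every vertex $j\ge1$ on the sink side contributes its own source edge. The max-flow min-cut theorem thus gives a flow saturating all source edges.

Let $f_{ij}$ be its value on $(j,i)\to i$. The capacities give the inequalities in (III.2.A), and conservation gives (III.2.B). Finally, $e_{ij}\le\frac{N_j}2\log(1+\|\mathbf H\|^2)\le\xi_j$, so $f_{jj}=\xi_j-\sum_{i<j}f_{ij}$ is nonnegative. ∎

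## APPENDIX (C)
### PROOFS OF LEMMAS 3, 4 AND 5

We use three elementary facts.

*Counting.* Let $T$ have $N\le M$ columns and $\|T\|\le\ell$. The number of $z\in\mathbb L^N$ for which $\|z\|$ and $\|Tz\|$ are small is at most
$$\ell^N2^{-c(T)+O(\mu)}.\tag{C1}$$
Indeed, the disjoint cubes of side $\eta/\ell$ centered at these points lie in an ellipsoid $\{z:z^{\mathsf T}(I+T^{\mathsf T}T)z\le M^{O(1)}\}$, whose volume is at most $2^{-c(T)+O(\mu)}$. Consequently, for independent uniform grid blocks $z,z'$,
$$\Pr\{T(z-z')\text{ has small entries}\}\le2^{-nc(T)+O(n\mu)}.\tag{C2}$$

*Collisions.* If two independent copies of a random variable agree with probability at most $p$, the variable takes at least $1/p$ values.

*Covering.* A subset of density $\delta$ in a finite abelian group $\Gamma$ has $\lceil\delta^{-1}(1+\ln|\Gamma|)\rceil$ translates that cover $\Gamma$. This follows from a union bound for random translates.

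Below, the hashes being selected are independent uniform matrices, so each maps a nonzero vector to a uniform one. Factors $2^{o(n)}$ are absorbed into the error terms.

*Proof of Lemma 3:* Let $\mathcal K$ be the set of lattice vectors $z$ with entries in $[-1,1]$ such that, for every $i\le j$,
$$g_{ij}(\sigma_{ij}(z)+\chi_i)=0\quad\text{for some }\chi_i\text{ with entries in }\{-1,0,1\}.$$
The difference of two points in a fiber described in (a) belongs to $\mathcal K$.

For a given $z$, let $i$ be the largest index with $\|\sigma_{ij}(z)\|_\infty\le1$, or let $i=-1$ if there is none. Put $e_{-1,j}=0$ and $e_{jj}=\xi_j$. By (III.3) and (C1), at most $2^{n(\xi_j-e_{ij})+O(n\mu)}$ vectors have index $i$; the cases $i=-1$ and $i=j$ follow by direct counting.

For $m>i$, every $\sigma_{mj}(z)+\chi_m$ is nonzero modulo $q$. By (III.2.A),
$$\Pr\{z\in\mathcal K\}\le\prod_{m=i+1}^j3^{nM}2^{-nf_{mj}}\le3^{nM(K+1)}2^{-n(\xi_j-e_{ij})}.$$
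Thus $\mathbb E|\mathcal K|\le2^{O(nK\mu)}$, which gives (a) for some choice of hashes. There are $2^{n\xi_j}$ grid vectors, and $|\Gamma_j|=2^{n\xi_j+o(n)}$. By (a), their image has density at least $2^{-O(nK\mu)}$. Covering gives (b). ∎

*Proof of Lemma 4:* By the definition of $\hat y_k$, changing $x_p$ only translates $\Psi$. We may therefore take $x_p=0$. Draw the other coordinates of $x,x'$ independently and uniformly from the grid.

Let $j$ be the largest index with $v_j(x)=v_j(x')$, or $-1$ if there is none. The views are nested, so they agree exactly for $i\le j$. Let $S$ be the set of $k\ge1$ with $\hat y_k(x)=\hat y_k(x')$.

Suppose $j\ge0$. By (III.2), the total rate of $d_0,\dots,d_j$ is
$$\sum_{m\le j}\xi_m+(\rho-\rho_j)+(R_0-\rho)=\sum_{m\le j}\xi_m+(R_0-\pi_j)^+.$$
Given the pattern $(j,S)$, the probability that $\Psi(x)=\Psi(x')$ is therefore
$$|\Gamma|^{-1}\,2^{n\left(\sum_{m\le j}\xi_m+(R_0-\pi_j)^++R(S)\right)+o(n)}.$$
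The pattern requires $u_{[j]}=u'_{[j]}$, and then requires the outputs indexed by $[j]\cup S$ to differ by small entries. By (C2), its probability is at most
$$2^{-n\left(\sum_{m\le j}\xi_m+\alpha_{j,S}\right)+O(n\mu)}.$$
By (II.3.B), the product of the two probabilities is at most $2^{O(n\mu)}/|\Gamma|$.

For $j=-1$, the two factors are at most $|\Gamma|^{-1}2^{nR(S)+o(n)}$ and $2^{-n\beta_S+O(n\mu)}$, and (II.3.A) gives the same bound. Summing over the patterns, we find hashes for which the image of $\Psi$ has density at least $2^{-O(n\mu)}$. Covering completes the proof. ∎

*Proof of Lemma 5:* We use a cut argument of the kind in [19]. Draw two independent uniform primary input sequences. If they give the same $\omega_0(B)$, let $i_b\ge0$ be the largest index for which they give the same $\omega_{i_b}(b)$. Records are cumulative, so $i_b$ is nonincreasing. Hence $i_b=i_{b-1}$ for at least $B-K-1$ blocks.

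Fix a sequence $(i_b)$, and reveal the inputs and the hashes $h_{ij,b}$ block by block. Consider a block with $i_b=i_{b-1}=i$. The two values of $\nu_{ii}(b)$ must agree. By (III.3) and (C2), this has probability at most $2^{-na_i+O(n\mu)}$.

The two values of $s_{mj}(b)$ must also agree whenever $m\le i<j$. The records $\omega_j(b-1)$ differ for $j>i$, and the $h_{mj,b}$ are fresh. By (III.5) and (III.2.B), this has conditional probability at most $2^{-n(\rho-\rho_i)}$.

Since $\rho_i\le a_i$, the block contributes a factor at most $2^{-n\rho+O(n\mu)}$. There are at most $(K+1)^B$ sequences $(i_b)$, a number independent of $n$. Summing over them and applying the collision bound proves the lemma. ∎

## APPENDIX (D)
### PROOF OF THEOREM 2

Fix $i\le j$ and $S$. Put $T=[j]\cup S$, and let $W$ be the tuple of all messages. By Fano's inequality,
$$nR(S)\le I(W;Y_T^n\mid W_0)+o(n)=\sum_t\big[h(Y_{T,t}\mid Y_T^{t-1},W_0)-h(Z_T)\big]+o(n).\tag{D1}$$
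Since $U_{[i],t}$ is a function of $Y_{[i]}^{t-1}$, we also have
$$nR_0\le I(W_0;Y_{[i]}^n)+o(n)\le\sum_t\big[h(Y_{[i],t}\mid U_{[i],t})-h(Y_{[i],t}\mid Y_T^{t-1},W_0)\big]+o(n).\tag{D2}$$
The pair $(Y_T^{t-1},W_0)$ determines $X_{p,t}$ and $U_{[j],t}$. Let a bar denote the average over $t$. Up to $o(1)$, (D1) and the sum of (D1) and (D2) give
$$\begin{aligned}
R(S)&\le\bar h(Y_T\mid X_p,U_{[j]})-h(Z_T),\\
R_0+R(S)&\le\bar h(Y_{[i]}\mid U_{[i]})+\bar h(Y_{T\setminus[i]}\mid Y_{[i]},X_p,U_{[j]})-h(Z_T).
\end{aligned}$$
Using $S$ in place of $T$ in (D1) gives $R(S)\le\bar h(Y_S\mid X_p)-h(Z_S)$.

In each conditional entropy, subtract the linear estimate that is optimal for the Gaussian inputs of Definition 4. The error is a fixed linear function of $(X_t,Z_t)$. The time-averaged second moment matrix of $(X_t,Z_t)$ is at most $MI$, because the total power is at most $K+3\le M$ and $Z_t$ is independent of $X_t$. By the Gaussian maximum entropy bound and the concavity of $\log\det$, each averaged entropy exceeds its Gaussian value by at most $\frac12\log M$ per output coordinate.

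The Gaussian values of the three bounds are
$$\alpha_{j,S},\qquad \alpha_{j,S}+I(X_p,U_{i+1},\dots,U_j;Y_{[i]}\mid U_{[i]}),\qquad \beta_S.$$
Minimizing over $i$ proves the theorem. ∎

## APPENDIX (E)
### PROOF OF THEOREM 4

The notation of this appendix is local, and implied constants may depend on $\theta$. The bound of Appendix (D) with $i=j=3$ and $S=\{1,2,3\}$ gives $d(\theta)\le4$.

**[Quadratic Irrational Gains]**

There is $\delta\in(0,1)$ with $\operatorname{dist}(\theta z,\mathbb Z)\ge\delta/|z|$ for every nonzero integer $z$. Let $P\ge2$ be an integer. Destination 1 sees no interference, so $R_1=2\log P$ is achievable.

The primary sender uses $X_p=m/P^2$, with $m$ uniform on $\{0,\dots,P^2-1\}$. Each secondary destination forwards $(Y_k\bmod P)/P$ in the next channel use. By subtracting its first output from the other two, destination 0 obtains
$$(m,\theta m)+(N',N'')\pmod P,$$
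where the noise is Gaussian with fixed covariance and is independent over time.

Let $m\ne m'$. If $m\not\equiv m'\pmod P$, the first coordinates are at distance at least 1 modulo $P$. Otherwise $m-m'=Pz$ with $0<|z|<P$, and the second coordinates are at distance at least $P\delta/|z|\ge\delta$. Hence $m$ is determined by the output and by the noise quantized with step $\delta/4$. The quantized noise has entropy $O(1)$. Thus $R_0=2\log P-O(1)$ is achievable at the same time, and $d(\theta)=4$.

**[Rational Gains]**

We use two published results.

1. *Conditional strong functional representation* [25]. For jointly distributed $(X,Y,V)$ with $I=I(X;Y\mid V)<\infty$, one can represent $Y$ as a function of $(X,V,\Theta)$, with $\Theta$ independent of $(X,V)$ and $H(Y\mid V,\Theta)\le I+\log(I+1)+4$.

2. *Dilates* [13, Theorem 14]. For independent finitely supported $F,F'$ in an abelian group and a nonzero integer $c$, there is $\tau_c$ depending only on $c$ such that
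$$H(F+cF')-H(F+F')\le\tau_c\,[2H(F+F')-H(F)-H(F')].$$

For independent summands, the Kaimanovich–Vershik inequality [26] gives
$$H\Big(F_0+\sum_kc_kF_k\Big)-H(F_0)\le\sum_k\big[H(F_0+c_kF_k)-H(F_0)\big].$$
Apply the second result with $F'=-F_k$ and $c=-c_k$. For i.i.d. $F_0,\dots,F_3$ and fixed nonzero integers $c_k$, we obtain
$$H(c_1F_1+c_2F_2+c_3F_3)\le H(F_0)+O\big(H(F_1-F_0)-H(F_0)\big).\tag{E1}$$

Let $\theta=v/u$ with integers $u>0$ and $v\notin\{0,u\}$. Suppose that a sum rate $(4-\epsilon)\log P$ is achievable, with $\epsilon>0$. For a code of large length $n$, put $\lambda=n\log P$ and
$$A=\lfloor P^2X_p^n/u\rceil,\quad V=\lfloor P^2X_c^n\rceil,\quad V_k=V+ur_kA,\quad T_k=\lfloor PU_k^n\rceil.$$
Let $T=(T_1,T_2,T_3)$, and let $W$ be the message tuple. We write $\lesssim$, $\gtrsim$ and $\approx$ for relations that hold up to $O(\epsilon\lambda+n)$.

The vector $Y_k^n-V_k$ is the noise plus a vector with bounded entries. The same holds for $Y_0^n-T$. Hence $I(W;Y_k^n\mid V_k)$, $I(W;Y_1^n,Y_2^n,Y_3^n\mid V,A)$ and $I(W;Y_0^n\mid T)$ are all $O(n)$.

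The outputs $Y_1^n,Y_2^n,Y_3^n$ are independent given $W$. Apply the first result to each $(W,Y_k^n,V_k)$, with independent $\Theta_k$. All entropies below are conditioned on $\Theta=(\Theta_1,\Theta_2,\Theta_3)$, which is independent of $W$. Then
$$\begin{gathered}
H(A)\lesssim2\lambda,\qquad H(V_k)\lesssim2\lambda,\qquad H(T_k)\lesssim\lambda,\\
H(V,A)\gtrsim4\lambda,\qquad H(A\mid T)\approx0,\qquad H(T_k\mid V_k)\approx0.
\end{gathered}\tag{E2}$$
The first line follows from the power constraints. The next two relations follow from Fano's inequality, since $Y_0^n$ depends on $W$ only through the other three outputs and $A$ is a function of $W_0$. The last holds because $T_k$ is a function of $Y_k^n$.

The pair $(V_k,A)$ determines $(V,A)$. By (E2), $H(A)\approx2\lambda$ and $I(V_k;A)\approx0$, and so $I(T_k;A)\approx0$. For each $k$,
$$H(T_1)+H(T_2)+H(T_3)\ge H(T)\approx H(T,A)\gtrsim2\lambda+H(T_k).$$
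With $\Omega=(T,A)$, it follows that
$$H(T_k)\approx\lambda,\quad H(\Omega)\approx3\lambda,\quad H(V\mid\Omega)\approx\lambda,\quad H(V_k\mid T_k)\lesssim\lambda.\tag{E3}$$

Let $V^{(0)},\dots,V^{(3)}$ be conditionally independent copies of $V$ given $(\Omega,\Theta)$. Put $V_k^{(m)}=V^{(m)}+ur_kA$, and $\Delta_m=V^{(m)}-V^{(0)}$ for $m\ge1$.

Each pair $(V_k^{(0)},V_k^{(m)})$ determines $\Delta_m$ and has entropy at most $H(T_k)+2H(V_k\mid T_k)\lesssim3\lambda$. The pairs for $k=1$ and $k=2$ together determine $(A,V^{(0)},V^{(m)})$, whose entropy is $\approx H(\Omega)+2H(V\mid\Omega)\approx5\lambda$. Submodularity gives
$$H(\Delta_m)\lesssim3\lambda+3\lambda-5\lambda=\lambda.\tag{E4}$$
Also $H(\Delta_1,\Delta_2,\Delta_3\mid\Omega)\ge3H(V\mid\Omega)\approx3\lambda$. Therefore
$$I(\Omega;\Delta_1,\Delta_2,\Delta_3)\approx0.\tag{E5}$$

Take $(c_1,c_2,c_3)=(v-u,-v,u)$. These integers are nonzero, and $\sum_kc_k=\sum_kc_kr_k=0$. Thus
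$$D:=\sum_kc_kV_k^{(k)}=\sum_kc_kV^{(k)}=\sum_kc_k\Delta_k.$$
Apply (E1) conditionally on $(\Omega,\Theta)$ and average. By (E3) and (E4), $H(D\mid\Omega)\lesssim\lambda$. By (E5), $H(D)\lesssim\lambda$.

Finally, let $\Xi=(V_1^{(1)},V_2^{(2)},V_3^{(3)})$. Its first two components and $D$ determine the third, so $H(\Xi)\lesssim5\lambda$. On the other hand, (E2) gives $H(T\mid\Xi)\approx0$ and hence $H(\Omega\mid\Xi)\approx0$. Therefore
$$H(\Xi)\approx H(\Omega)+3H(V\mid\Omega)\approx6\lambda.$$
We conclude that $\lambda\le C_\theta(\epsilon\lambda+n)$ for a constant $C_\theta$, that is, $\epsilon\ge1/C_\theta-1/\log P$. Hence $d(\theta)\le4-1/C_\theta$. ∎
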